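\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Threshold widths of series-parallel systems and\\ an $n^{5/2}$ lower bound for monotone majority formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems built by series and parallel assembly in which a component may occur any number of times, that is, monotone formulas. We prove that if such a system has $L$ occurrences, then under the uniform measure, and under every measure with a slowly varying density, the moment of order $5/2$ of its number of pivotal components is at most $L$. Three consequences follow. A threshold located away from 0 and 1 has width at least of order $L^{-2/5}$. Every monotone AND/OR formula for the majority of $n$ bits has size at least of order $n^{5/2}$, whereas the classical bounds of Moore and Shannon and of Khrapchenko are quadratic. Finally, the shrinkage exponent of monotone formulas is at least $5/2$, hence strictly larger than that of formulas with negations.

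\medskip\noindent
{\it Keywords:} threshold width; series-parallel system; $k$-out-of-$n$ system; monotone formula; majority; shrinkage

\noindent
{\it Mathematics Subject Classification:} Primary 60C05, 68Q17; Secondary 60K10, 06E30
\end{abstract}

\section{Introduction}

Write $\Omega=\{0,1\}^n$, and let $\mu_p$ be the law on $\Omega$ under which the coordinates are independent and equal to 1 with probability $p$. We identify $x\in\Omega$ with the set $\{i: x_i=1\}$, whose cardinality is $|x|$. Thus $x+i$ and $x-i$ are obtained by adding and removing the element $i$. A set $A\subset\Omega$ is \emph{monotone} if it contains every superset of each of its elements, and \emph{non trivial} if it is neither $\emptyset$ nor $\Omega$. In reliability theory, $x$ is the set of failed components and $A$ is the failure set of a system.

\begin{defn}
Let $A$ be monotone and non trivial, and let $p(\cdot)$ be the inverse of the increasing function $p\mapsto\mu_p(A)$. For $0<\eps<1/2$, the \emph{threshold width} of $A$ is $\tau(A,\eps)=p(1-\eps)-p(\eps)$.
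\end{defn}

Consider thresholds located away from 0 and 1. If $A$ is invariant under a transitive group, its width lies between the orders $1/\sqrt n$ and $1/\log n$ (Friedgut and Kalai \cite{FK}). Rossignol \cite{Ros} showed that every sufficiently regular order in this range occurs. Ahlberg and Steif \cite{AS} then showed that, strictly inside the range, the shape of the transition is arbitrary too. Rossignol's properties are products of two reliability systems. One is a parallel-series system. The other, which is responsible for the narrow widths, is a majority system, and it comes with no assembly plan. This raises two questions. How large must a series and parallel assembly be to have a given threshold width? And how large must it be to realize a majority system?

A series assembly of two systems has the union of their failure sets as its failure set, and a parallel assembly has the intersection. The relevant notion of size is therefore the following one.

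\begin{defn}
A \emph{monotone formula} is an expression built with the binary operations $\cup$ and $\cap$ from the sets $X_i=\{x:x_i=1\}$ and the constants $\emptyset$ and $\Omega$. Its \emph{size} is the total number of occurrences of the $X_i$. It is \emph{read-once} if no $X_i$ occurs twice. For a monotone set $A$, we denote by $L(A)$ the least size of a monotone formula equal to $A$.
\end{defn}

For read-once formulas the first question is settled. The narrowest width is of order $L^{-1/\alpha}$, where
$$\alpha=\frac{\log 2}{\log(\sqrt5-1)}=3.27\ldots$$
(Valiant \cite{Val}, Boppana \cite{Bop}, see also Dubiner and Zwick \cite{DZ}). The proof of the lower bound needs the two sides of every operation to be independent. When repetitions are allowed, the available bound is of order $L^{-1/2}$, and it holds for any set that depends on at most $L$ coordinates.

For the second question, Valiant \cite{Val} showed that majority has monotone formulas of size $O(n^{\alpha+2})$. A lower bound of order $n^2$ goes back to Moore and Shannon \cite{MS} and Markov \cite{Mar}, and Khrapchenko \cite{Khr} proved it even when negations are allowed. Later work improved it for unbalanced thresholds (Radhakrishnan \cite{Rad}) or in lower order terms (Ueno \cite{Uen}). To our knowledge, no superquadratic lower bound was known. We refer to Jukna \cite{Juk} for background.

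The same gap between 2 and $\alpha$ appears in a third problem. Leave each coordinate free with probability $\delta$ and give the others random values. The size of a large formula is then multiplied by at most about $\delta^\Gamma$, and the best such $\Gamma$ is called the shrinkage exponent (Paterson and Zwick \cite{PZ}). It equals 2 for formulas with negations (H\aa stad \cite{Has}, Tal \cite{Tal}) and $\alpha$ for read-once formulas (H\aa stad, Razborov and Yao \cite{HRY}). For monotone formulas, these works leave it between 2 and $\alpha$.

We raise the exponent from 2 to $5/2$ in all three problems. The main result is Theorem \ref{thmmain}. It shows that a threshold located away from 0 and 1 has width at least of order $L(A)^{-2/5}$, and that the $k$-out-of-$n$ system $A_{k,n}=\{x:|x|\geq k\}$ satisfies
$$L(A_{k,n})\geq \frac{n\,k^{3/2}}{600}\qquad\mbox{for }1\leq k\leq \frac{n+1}{2}\;.$$
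We do not reach the exponent $\alpha$, and we claim nothing for formulas with negations or for networks that are not series-parallel. All the results come from one inequality on pivotal coordinates.

\begin{defn}
The coordinate $i$ is \emph{pivotal} for $A$ at $x$ if changing $x_i$ changes whether $x$ belongs to $A$. We denote by $P_A(x)$ the set of these coordinates, and put $s_A(x)=|P_A(x)|$.
\end{defn}

Khrapchenko's bound, in the spectral form due to Koutsoupias \cite{Kou}, implies that the second moment of $s_A$ under $\mu_{1/2}$ is at most $L(A)$. We show that the same is true of the moment of order $5/2$. The proof only compares configurations at distance at most two, and makes no use of independence. It therefore applies to a measure that gives constant mass to the two middle levels of $\Omega$, where majority has about $n/2$ pivotal coordinates.

Section \ref{examples} collects some examples. The moment inequality is proved in section \ref{moment}, and the main theorem in section \ref{main}. In section \ref{shrink} we deduce that the shrinkage exponent of monotone formulas is at least $5/2$.

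\section{Examples of formula sizes and threshold widths}
\label{examples}

The examples below show what can be achieved, and how far our bounds could be improved. We first recall the product used in \cite{Ros}. For $A\subset\{0,1\}^r$ and $B\subset\{0,1\}^m$, the system $A\otimes B$ is obtained from $B$ by substituting for its components $m$ copies of $A$ on disjoint sets of coordinates. For monotone $A$ and $B$,
\begin{equation}
\label{eqproduct}
\mu_p(A\otimes B)=\mu_{\mu_p(A)}(B)\qquad\mbox{and}\qquad L(A\otimes B)\leq L(A)L(B)\;.
\end{equation}

\begin{ex}[Parallel-series system]
The set $A_{m,m}\otimes A_{1,r}$ is given by a read-once formula of size $L=mr$. For $r=2^m$, its threshold is located at $1/2$ and has width of order $1/\log L$.
\end{ex}

\begin{ex}[Iterated products]
\label{exvaliant}
Let $V=(X_1\cup X_2)\cap(X_3\cup X_4)$. The function $\mu_p(V)=(1-(1-p)^2)^2$ has the fixed point $(3-\sqrt5)/2$, where its derivative is $(\sqrt5-1)^2$. By (\ref{eqproduct}), the product of $j$ copies of $V$ has size $L=4^j$ and derivative $L^{1/\alpha}$ at this point. Its threshold width is of order $L^{-1/\alpha}$ \cite{Val}. So the exponent $2/5$ in our bound on widths cannot be replaced by anything below $1/\alpha=0.305\ldots$
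\end{ex}

\begin{ex}[$k$-out-of-$n$ system]
Repetitions are needed here, as in
$$A_{2,3}=(X_1\cap X_2)\cup\big(X_3\cap(X_1\cup X_2)\big)\;.$$
For $2\leq k\leq n/2$, the earlier lower bounds on $L(A_{k,n})$ are $k(n-k+1)$ \cite{MS,Khr} and $\lfloor k/2\rfloor\, n\log_2(n/(k-1))$ \cite{Rad}. Boppana \cite{Bop} gave the upper bound $O(k^{\alpha+1}n\log n)$. For directed contact networks, $k(n-k+1)$ is the exact size \cite{Mar}. Hence no argument that applies to such networks can give a superquadratic bound.
\end{ex}

\begin{ex}[Parity]
For the non monotone set $\{x:|x|\mbox{ is odd}\}$, all $n$ coordinates are pivotal everywhere. When $n$ is a power of two, this set has a formula with negations of size $n^2$. Thus, if negations are allowed, the size controls no moment of order larger than 2.
\end{ex}

\section{The pivotal coordinates of a union or an intersection}
\label{moment}

We look for a quantity that equals 1 on each $X_i$ and is subadditive under $\cup$ and $\cap$. This is the classical scheme of formal complexity measures (see \cite{Juk}). Our quantity is a moment of $s_A$ with respect to a measure of the following kind.

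\begin{defn}
Let $\lambda\geq1$. A probability measure $\nu$ on $\Omega$ is \emph{$\lambda$-regular} if $\nu(x)\leq\lambda\,\nu(y)$ whenever $x$ and $y$ differ in exactly one coordinate.
\end{defn}

The uniform measure $\mu_{1/2}$ is 1-regular. For $\gamma\in[5/2,3]$, put
$$\theta(\gamma)=\frac{\gamma}{2}\,(\gamma-2)^{(\gamma-2)/(\gamma-1)}\;.$$
What matters is that $\theta(\gamma)<1$ for $\gamma$ close to $5/2$:
\begin{equation}
\label{eqtheta}
\theta(5/2)^3=\frac{125}{128}\;,\qquad \theta(2.51)=0.9997\ldots
\end{equation}
This constant comes from an elementary inequality.

\begin{lem}
\label{lemnum}
Let $\gamma\in[5/2,3]$. For all positive real numbers $u,v,a,b$,
$$\frac{u^{\gamma-1}}{b}+\frac{v^{\gamma-1}}{a}+\frac{a^\gamma+b^\gamma}{ab}\;\geq\;\frac{\gamma(\gamma-1)}{\theta(\gamma)}\left(\frac{u+v}{2}\right)^{\gamma-2}.$$
\end{lem}

\begin{proof}
Let $m=(u+v)/2$, $r=\sqrt{(a^2+b^2)/2}$ and $t=1/(\gamma-2)$. Since $t\leq2\leq\gamma$, the comparison of power means gives
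$$a^t+b^t\leq 2r^t\;,\qquad a^\gamma+b^\gamma\geq2r^\gamma\;,\qquad ab\leq r^2\;.$$
By H\"older's inequality,
$$\frac{u^{\gamma-1}}{b}+\frac{v^{\gamma-1}}{a}\geq\frac{(u+v)^{\gamma-1}}{(a^t+b^t)^{\gamma-2}}\geq\frac{2m^{\gamma-1}}{r}\;.$$
The left-hand side in the statement is thus at least $2(m^{\gamma-1}/r+r^{\gamma-2})$. As a function of $r>0$, this is smallest when $r^{\gamma-1}=m^{\gamma-1}/(\gamma-2)$, and its minimum is
$$2(\gamma-1)(\gamma-2)^{-(\gamma-2)/(\gamma-1)}m^{\gamma-2}=\frac{\gamma(\gamma-1)}{\theta(\gamma)}\,m^{\gamma-2}\;.\qedhere$$
\end{proof}

The idea of the next proof is as follows. At a point of $A\cap B$, the pivotal coordinates of $A$ and of $B$ add up, and this increases the moment. But remove from such a point a coordinate that is pivotal for $A$ only, or one that is pivotal for $B$ only, or one of each. By monotonicity, we reach three points where pivotal coordinates of $A$ or $B$ are lost in the intersection. These losses pay for the increase.

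\begin{prop}
\label{propmoment}
Let $\gamma\in[5/2,3]$ and $\lambda\geq1$ satisfy $\lambda^2\theta(\gamma)\leq1$, and let $\nu$ be $\lambda$-regular. Put $\Phi(A)=\int s_A^\gamma\,d\nu$. Then, for all monotone sets $A$ and $B$,
$$\Phi(A\cap B)\leq\Phi(A)+\Phi(B)\qquad\mbox{and}\qquad\Phi(A\cup B)\leq\Phi(A)+\Phi(B)\;.$$
Consequently, every monotone set $A$ satisfies
\begin{equation}
\label{eqmoment}
\int s_A^\gamma\,d\nu\leq L(A)\;.
\end{equation}
\end{prop}

\begin{proof}
Since $A$ is monotone, $P_A(x)$ is contained in $x$ when $x\in A$, and is disjoint from $x$ when $x\notin A$. Moreover,
\begin{equation}
\label{eqdown}
\big(y\in A\mbox{ and }y\subset x\big)\Longrightarrow P_A(x)\subset P_A(y)\;.
\end{equation}
Indeed, if $x-i\notin A$, then no subset of $x-i$ is in $A$, so $i\in y$ and $y-i\notin A$. The same facts hold for $B$. Let $O=\Omega\setminus(A\cup B)$. Then
$$P_{A\cap B}(x)=\left\{\begin{array}{ll}
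P_A(x)\cup P_B(x)&\mbox{if }x\in A\cap B\;,\\
P_B(x)&\mbox{if }x\in A\setminus B\;,\\
P_A(x)&\mbox{if }x\in B\setminus A\;,\\
P_A(x)\cap P_B(x)&\mbox{if }x\in O\;.
\end{array}\right.$$
Put $\Delta=s_A^\gamma+s_B^\gamma-s_{A\cap B}^\gamma$. For the first inequality, we must show that $\int\Delta\,d\nu\geq0$.

Call \emph{square} a triple $(z,i,j)$ such that
$$z\in O\;,\qquad z+i\in A\setminus B\;,\qquad z+j\in B\setminus A\;.$$
Its \emph{bottom} is $z$. Its \emph{top} is $z+i+j$, which lies in $A\cap B$. In sums over squares, $x$ always denotes the top. For any $w\in\Omega$, let
$$a(w)=|P_A(w)\setminus P_B(w)|\;,\qquad b(w)=|P_B(w)\setminus P_A(w)|\;,$$
and let $e(w)=|P_A(w)\cap P_B(w)|$.

The squares with a given bottom $z\in O$ are obtained by choosing freely $i$ in $P_A(z)\setminus P_B(z)$ and $j$ in $P_B(z)\setminus P_A(z)$. There are $a(z)b(z)$ of them. Likewise, exactly $a(x)b(x)$ squares have a given top $x\in A\cap B$. Indeed, the conditions $i\in P_A(x)\setminus P_B(x)$ and $j\in P_B(x)\setminus P_A(x)$ say that $x-i\in B\setminus A$ and $x-j\in A\setminus B$, and monotonicity then forces $x-i-j\in O$. We now bound $\Delta$ from below on each of the four regions.

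\medskip\noindent
\emph{The region $A\cap B$.} Let $x\in A\cap B$, write $a,b,e$ for $a(x),b(x),e(x)$, and put
$$m(x)=\frac{s_A(x)+s_B(x)}{2}=e+\frac{a+b}{2}\;.$$
Since $t\mapsto t^{\gamma-2}$ is concave,
\begin{align*}
-\Delta(x)&\leq(e+a+b)^\gamma-(e+a)^\gamma-(e+b)^\gamma+e^\gamma\\
&=\gamma(\gamma-1)\int_0^a\!\!\int_0^b(e+u+v)^{\gamma-2}\,dv\,du\\
&\leq\gamma(\gamma-1)\,ab\,m(x)^{\gamma-2}\;.
\end{align*}
As $x$ is the top of $ab$ squares, we get
\begin{equation}
\label{eqtop}
\int_{A\cap B}\Delta\,d\nu\geq-\sum_{\rm squares}\nu(x)\,\gamma(\gamma-1)\,m(x)^{\gamma-2}\;.
\end{equation}

\noindent
\emph{The regions $A\setminus B$ and $B\setminus A$.} Let $y\in A\setminus B$. Then
$$\Delta(y)=s_A(y)^\gamma=\sum_{i\in P_A(y)}s_A(y)^{\gamma-1}\;.$$
Every square $(z,i,j)$ with $z+i=y$ has $i\in P_A(y)$. For a given $i\in P_A(y)$, the number of such squares is $b(z)$, where $z=y-i$. Also, (\ref{eqdown}) gives $s_A(y)\geq s_A(x)$ for the top $x$ of each of them. Hence
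\begin{equation}
\label{eqleft}
\int_{A\setminus B}\Delta\,d\nu\geq\sum_{\rm squares}\nu(z+i)\,\frac{s_A(x)^{\gamma-1}}{b(z)}\;.
\end{equation}
Exchanging $A$ and $B$,
\begin{equation}
\label{eqright}
\int_{B\setminus A}\Delta\,d\nu\geq\sum_{\rm squares}\nu(z+j)\,\frac{s_B(x)^{\gamma-1}}{a(z)}\;.
\end{equation}

\noindent
\emph{The region $O$.} Let $z\in O$, and write $a,b,e$ for $a(z),b(z),e(z)$. Then
$$\Delta(z)=(a+e)^\gamma+(b+e)^\gamma-e^\gamma\geq a^\gamma+b^\gamma\;.$$
As $z$ is the bottom of $ab$ squares,
\begin{equation}
\label{eqbottom}
\int_{O}\Delta\,d\nu\geq\sum_{\rm squares}\nu(z)\,\frac{a(z)^\gamma+b(z)^\gamma}{a(z)b(z)}\;.
\end{equation}

Add the inequalities (\ref{eqtop}) to (\ref{eqbottom}). In any square, $\nu(z+i)$, $\nu(z+j)$ and $\nu(z)$ are at least $\lambda^{-2}\nu(x)$. Apply Lemma \ref{lemnum} to the positive numbers $s_A(x)$, $s_B(x)$, $a(z)$, $b(z)$. The total contribution of the square is then at least
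$$\nu(x)\,\gamma(\gamma-1)\,m(x)^{\gamma-2}\left(\frac{1}{\lambda^2\theta(\gamma)}-1\right)\geq0\;.$$
This proves the inequality for intersections.

For unions, let $\bar x$ be the complement of $x$, and define the \emph{dual} of $A$ by $A^*=\{x:\bar x\notin A\}$. It is monotone, $s_{A^*}(x)=s_A(\bar x)$, and $(A\cup B)^*=A^*\cap B^*$. It suffices to apply the first inequality to $A^*$, $B^*$ and the $\lambda$-regular measure $x\mapsto\nu(\bar x)$.

Finally, $\Phi(X_i)=1$ and $\Phi(\emptyset)=\Phi(\Omega)=0$. Every subformula of a monotone formula defines a monotone set, so (\ref{eqmoment}) follows by induction on the formula.
\end{proof}

\begin{rem}
The set $X_1\cap X_2$ shows that, for the uniform measure, (\ref{eqmoment}) fails as soon as $\gamma>\log_26=2.58\ldots$ To approach the exponent $\alpha$ by this kind of induction, one would need a finer quantity than a moment of $s_A$.
\end{rem}

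\section{Lower bounds for threshold widths and $k$-out-of-$n$ systems}
\label{main}

We apply Proposition \ref{propmoment} to two measures. The uniform measure bounds the derivative of $\mu_p(A)$, and a measure concentrated near the middle levels handles majority.

For $J\subset\{1,\ldots,n\}$, let $A_J=\{x\in A:x\subset J\}$, viewed as a subset of $\{0,1\}^J$. A formula for $A_J$ is obtained from one for $A$ by replacing $X_i$ with $\emptyset$ for every $i\notin J$. So if $J$ is random and contains each coordinate with probability $t$, then
\begin{equation}
\label{eqsection}
\EE\,L(A_J)\leq t\,L(A)\;.
\end{equation}
Note also that $L(A^*)=L(A)$ and $\mu_p(A^*)=1-\mu_{1-p}(A)$.

\begin{lem}
\label{lemslope}
For every monotone set $A$ and every $p\in(0,1)$,
$$\frac{d\mu_p(A)}{dp}\leq\frac{L(A)^{2/5}}{\big(2\min\{p,1-p\}\big)^{3/5}}\;.$$
\end{lem}

\begin{proof}
By duality we may assume $p\leq1/2$. Russo's formula \cite{Rus} states that the derivative equals $\int s_A\,d\mu_p$. Let $J$ contain each coordinate independently with probability $2p$, and let $x$ be a uniform subset of $J$. Then $x$ has law $\mu_p$. The event $\{i\in P_A(x)\}$ depends only on the coordinates other than $i$, so it is independent of $\{i\in J\}$. Using (\ref{eqmoment}) for the uniform measure on $\{0,1\}^J$, Jensen's inequality and (\ref{eqsection}), we get
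$$2p\,\frac{d\mu_p(A)}{dp}=\EE\,|P_A(x)\cap J|=\EE\,s_{A_J}(x)\leq\EE\,L(A_J)^{2/5}\leq\big(2pL(A)\big)^{2/5}\;.\qedhere$$
\end{proof}

For $1\leq k\leq n$, let $\sigma_k(A)$ be the proportion of $k$-element sets that belong to $A$, minus the proportion of $(k-1)$-element sets that do. If the components fail in a uniformly random order, $\sigma_k(A)$ is the probability that the $k$-th failure is the one that brings the system down. These numbers form Samaniego's \emph{signature} \cite{Sam}. We have $\sigma_k(A_{k,n})=1$ and $\sigma_k(A^*)=\sigma_{n-k+1}(A)$.

\begin{lem}
\label{lemmiddle}
If $n=2k-1$ and $A$ is monotone, then $L(A)\geq\big(k\,\sigma_k(A)\big)^{5/2}/300$.
\end{lem}

\begin{proof}
Let $\lambda=300/299$. Then $\lambda^{-6}\geq1-6/300>125/128$, so $\lambda^2\theta(5/2)<1$ by (\ref{eqtheta}). Let $M$ be the set of $x$ with $|x|\in\{k-1,k\}$, and let $d(x)$ be the distance from $|x|$ to $\{k-1,k\}$. The probability measure $\nu$ proportional to $\lambda^{-d(x)}$ is $\lambda$-regular, and it is constant on $M$. Each set $\{x:d(x)=j\}$ consists of at most two levels, and the two levels of $M$ are the largest ones. Therefore
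$$\nu(M)\geq\Big(\sum_{j\geq0}\lambda^{-j}\Big)^{-1}=\frac1{300}\;.$$
Consider the pairs $y\subset x$ with $|y|=k-1$ and $|x|=k$. Every element of $M$ belongs to exactly $k$ of them. Since $A$ is monotone, a proportion $\sigma_k(A)$ of the pairs have $y\notin A$ and $x\in A$. So the average of $s_A$ over $M$ is at least $k\sigma_k(A)$. By (\ref{eqmoment}) and Jensen's inequality,
$$L(A)\geq\int_Ms_A^{5/2}\,d\nu\geq\frac{1}{300}\big(k\,\sigma_k(A)\big)^{5/2}\;.\qedhere$$
\end{proof}

The main result follows from these two lemmas.

\begin{thm}
\label{thmmain}
Let $A$ be a non trivial monotone subset of $\{0,1\}^n$.
\begin{enumerate}
\item Let $0<\eps<1/2$ and $q>0$. If $q\leq p(\eps)$ and $p(1-\eps)\leq1-q$, then
$$\tau(A,\eps)\geq(1-2\eps)\,(2q)^{3/5}\,L(A)^{-2/5}\;.$$
\item If $\mu_{p_0}(A)=p_0$ for some $p_0\in(0,1)$, then the derivative of $\mu_p(A)$ at $p_0$ is at most $L(A)^{2/5}$.
\item For every $k\in\{1,\ldots,n\}$,
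$$L(A)\geq\frac{1}{600}\;n\,\min\{k,n-k+1\}^{3/2}\,\sigma_k(A)^{5/2}\;.$$
\end{enumerate}
In particular, every monotone formula for the majority system $A_{\lceil n/2\rceil,n}$ has size at least $n^{5/2}/1700$.
\end{thm}

\begin{rem}
A monotone circuit with binary gates and depth $D$ unfolds into a formula of size at most $2^D$. So such a circuit for majority has depth at least $\frac52\log_2n-11$. Assertion 3 does not require exact computation: for odd $n$, the order $n^{5/2}$ is already needed to agree with majority on $51\%$ of the two middle levels. Finally, by (\ref{eqtheta}), the same proofs work with the exponent $2.51$ in place of $5/2$, after taking $\lambda$ closer to 1 and changing the constants.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Assertion 1 follows by integrating the bound of Lemma \ref{lemslope} from $p(\eps)$ to $p(1-\eps)$.

For assertion 2, call the derivative $\beta$. By (\ref{eqproduct}), the product of $j$ copies of $A$ has derivative $\beta^j$ at $p_0$ and has a formula of size $L(A)^j$. Lemma \ref{lemslope} gives
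$$\beta^j\leq\big(2\min\{p_0,1-p_0\}\big)^{-3/5}L(A)^{2j/5}\;.$$
Take $j$-th roots and let $j$ tend to infinity.

For assertion 3, duality allows us to assume $2k-1\leq n$. Let $J$ be a uniformly chosen set of $2k-1$ coordinates. A uniform subset of $J$ of size $k$ or $k-1$ is a uniform subset of $\{1,\ldots,n\}$ of that size. Hence $\EE\,\sigma_k(A_J)=\sigma_k(A)$. By (\ref{eqsection}), Lemma \ref{lemmiddle} and Jensen's inequality,
$$\frac{2k}{n}L(A)\geq\EE\,L(A_J)\geq\frac{k^{5/2}}{300}\,\EE\big[\sigma_k(A_J)^{5/2}\big]\geq\frac{k^{5/2}}{300}\,\sigma_k(A)^{5/2}\;.$$
This is assertion 3. For majority, take $k=\lceil n/2\rceil$ and note that $600\cdot2^{3/2}<1700$.
\end{proof}

\section{How a monotone formula shrinks under a random restriction}
\label{shrink}

Let $0<\delta\leq1$. Let $J$ contain each coordinate independently with probability $\delta$, and let $x$ be uniform on $\Omega$ and independent of $J$. The \emph{random restriction} $\rho$ leaves the coordinates of $J$ free and fixes every other coordinate $i$ to the value $x_i$. It turns a monotone set $A$ into a monotone set $A_\rho\subset\{0,1\}^J$. Our aim is to bound $\EE\,L(A_\rho)$.

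Proposition \ref{propmoment} controls pivotal coordinates, and in general these say little about formula size. They do detect restrictions whose size is bounded but not too small, and this will be enough. In this section $\gamma=2.51$, so that (\ref{eqmoment}) holds for the uniform measure.

\begin{lem}
\label{lemsmall}
For every monotone set $A$,
$$\PP\big(8<L(A_\rho)\leq80\big)\leq2^{80}\,\delta^\gamma L(A)\;.$$
\end{lem}

\begin{proof}
We first check that a monotone set $B$ with $s_B\leq2$ everywhere has $L(B)\leq8$. We may assume that $B$ is non trivial. At a minimal element of $B$, all the coordinates equal to 1 are pivotal, so there are at most two of them. For $y\notin B$, choose a maximal $w\supset y$ outside $B$, and let $Z(y)$ be the complement of $w$. All elements of $Z(y)$ are pivotal at $w$, so $|Z(y)|\leq2$. Also, $Z(y)$ is disjoint from $y$ and meets every element of $B$. A minimal element of $B$ therefore contains some $i\in Z(\emptyset)$. It equals $\{i\}$ if $\{i\}\in B$, and otherwise it equals $\{i,j\}$ with $j\in Z(\{i\})$. Thus $B$ has at most four minimal elements, and $L(B)\leq8$.

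Suppose now that $8<L(A_\rho)\leq80$. Then $s_{A_\rho}\geq3$ somewhere, and $A_\rho$ depends on at most 80 coordinates. So $s_{A_\rho}\geq3$ on a proportion at least $2^{-80}$ of $\{0,1\}^J$. Given $\rho$, the point $x\cap J$ is uniform on $\{0,1\}^J$, and $s_{A_\rho}(x\cap J)=|P_A(x)\cap J|$. Hence
\begin{align*}
2^{-80}\,\PP\big(8<L(A_\rho)\leq80\big)&\leq\PP\big(|P_A(x)\cap J|\geq3\big)\\
&\leq\EE\min\big\{1,(\delta s_A(x))^3\big\}\leq\delta^\gamma\,\EE\,s_A(x)^\gamma\;,
\end{align*}
and (\ref{eqmoment}) concludes the proof.
\end{proof}

Next we cut a formula into pieces. We use the balanced splitting that goes back to Spira \cite{Spi}. Decompositions of this kind were applied to shrinkage by Impagliazzo, Meka and Zuckerman \cite{IMZ} and by Tal \cite{Tal}.

A \emph{frame} $K$ is a monotone formula in which an extra symbol $\square$ occurs exactly once. Its size $|K|$ counts only the occurrences of the $X_i$. We write $K[D]$ for the result of substituting $D$ for $\square$. By monotonicity,
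\begin{equation}
\label{eqframe}
K[D]=K[\emptyset]\cup\big(K[\Omega]\cap D\big)\qquad\mbox{for every }D\subset\Omega\;.
\end{equation}
Two frames are \emph{equivalent} if they define the same map $D\mapsto K[D]$.

\begin{lem}
\label{lemsplit}
Every frame $K$ of size $m\geq2$ is equivalent to a frame
$$K_1\Big[\,K_3\big[K_4[\emptyset]\circ K_5[\emptyset]\big]\diamond K_2[\square]\,\Big]\;,$$
where $\circ$ and $\diamond$ belong to $\{\cup,\cap\}$, and $K_1,\ldots,K_5$ are frames whose sizes are at most $m/2$ and add up to $m$.
\end{lem}

\begin{proof}
Follow the path from the root of $K$ to $\square$. Each operation on it has one argument off the path, and the sizes of these arguments add up to $m$. Stop at the first operation $\diamond$ where the running total exceeds $m/2$, and let $F$ be its argument off the path. Then $K$ is equivalent to $K_1[F\diamond K_2[\square]]$, with $|K_1|,|K_2|\leq m/2$.

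If $F$ has size at most $m/2$, take $K_3=K_5=\square$, $K_4=F\cup\square$ and $\circ=\cup$. Otherwise, choose a minimal subformula of $F$ of size larger than $m/2$. Since $m/2\geq1$, it has the form $F'\circ F''$, where $F'$ and $F''$ have size at most $m/2$. Write $F=K_3[F'\circ F'']$, so that $|K_3|<m/2$, and take $K_4=F'\cup\square$ and $K_5=F''\cup\square$.
\end{proof}

\begin{thm}
\label{thmshrink}
There is an absolute constant $C$ such that, for every monotone set $A$ and every $\delta\in(0,1]$,
$$\EE\,L(A_\rho)\leq C\left(\delta^{5/2}L(A)+\delta\,L(A)^{2/5}\right).$$
\end{thm}

\begin{proof}
For a frame $K$, let $\ell(K)$ be the least size of a frame equivalent to the restriction of $K$ by $\rho$. This random variable satisfies $\ell(K)\leq|K|$ and, by (\ref{eqframe}),
$$\max\big\{L(K[\emptyset]_\rho),L(K[\Omega]_\rho)\big\}\leq\ell(K)\leq L(K[\emptyset]_\rho)+L(K[\Omega]_\rho)\;.$$
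Lemma \ref{lemsmall}, applied to $K[\emptyset]$ and $K[\Omega]$, therefore gives
\begin{equation}
\label{eqcritical}
\PP\big(16<\ell(K)\leq80\big)\leq2^{81}\delta^\gamma|K|\;.
\end{equation}

Fix a frame $K$ of size $m\geq1$, and apply Lemma \ref{lemsplit} repeatedly. This produces a tree of frames with root $K$, which does not depend on $\rho$. We call its nodes \emph{pieces}. Each piece of size at least 2 has five children, and its value of $\ell$ is at most the sum of theirs. The pieces of size at least 2 occupy at most $\log_2m$ generations, and each generation has total size at most $m$.

Call a piece $K'$ \emph{heavy} if $\ell(K')>16$, and \emph{critical} if it is heavy and has no heavy child. A critical piece has $\ell\leq80$. By (\ref{eqcritical}), the expected number of critical pieces is at most $2^{81}\delta^\gamma m\log_2m$. Every heavy piece is critical or is an ancestor of a critical piece. So there are at most $\log_2m$ times as many heavy pieces as critical ones. Finally, the children of a given piece that are not heavy contribute at most 80 to the sum that bounds its value of $\ell$. By induction, if $K$ is heavy, then $\ell(K)$ is at most 80 times the number of heavy pieces. Altogether,
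$$\EE\big[\ell(K)\,\mathbf{1}_{\ell(K)>16}\big]\leq80\cdot2^{81}\,\delta^\gamma\,m\,(\log_2m)^2\;.$$
Put $N=\delta^{-5/2}$. Since $\gamma>5/2$, the quantity $\delta^{\gamma-5/2}(\log_2N)^2$ is bounded for $\delta\in(0,1]$. Hence there is an absolute constant $C_0$ such that
\begin{equation}
\label{eqheavy}
\EE\big[\ell(K)\,\mathbf{1}_{\ell(K)>16}\big]\leq C_0\,\delta^{5/2}|K|\qquad\mbox{for every frame with }|K|\leq N\;.
\end{equation}

We may assume that $A$ is non trivial. Let $F$ be a formula for $A$ of size $m=L(A)$, and let $K=F\cup\square$, so that $L(A_\rho)\leq\ell(K)$.

Suppose first that $m\leq N$. The set $A_\rho$ is non trivial exactly when $x\cup J\in A$ and $x\setminus J\notin A$. By Lemma \ref{lemslope}, this event has probability
$$\mu_{(1+\delta)/2}(A)-\mu_{(1-\delta)/2}(A)\leq\frac52\big(1-(1-\delta)^{2/5}\big)m^{2/5}\leq\frac52\,\delta\,m^{2/5}\;.$$
Since trivial sets have formulas of size 0, (\ref{eqheavy}) gives
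$$\EE\,L(A_\rho)\leq40\,\delta\,m^{2/5}+C_0\,\delta^{5/2}m\;.$$

Suppose now that $m>N$, and stop the splitting at the first pieces of size at most $N$. For $j\geq0$, no piece with size in $(2^jN,2^{j+1}N]$ descends from another such piece, because sizes are at least halved at each generation. There are thus at most $m/(2^jN)$ of them. So at most $2m/N$ pieces are split, and the splitting stops at no more than $10m/N$ pieces. By (\ref{eqheavy}), each of these has $\EE\,\ell\leq16+C_0$. Therefore
$$\EE\,L(A_\rho)\leq\EE\,\ell(K)\leq10\,(16+C_0)\,\delta^{5/2}m\;.\qedhere$$
\end{proof}

\end{document}
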